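\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Pemp}{\mathrm{Pemp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Mk}{M^{\mathrm{known}}}
\newcommand{\kag}{\kappa_{\mathrm{ag}}}

\title{How Much Can Independence Help Generalization?\\
Dimension-Free Sample Complexity of Classification\\ on Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The VC dimension governs classification when the input distribution is arbitrary, and metric entropy governs it when the distribution is known. We study the case in between, where the input has $n$ independent coordinates with unknown distributions. Existing general bounds for this case pay a factor polynomial in $n$ for estimating the distribution. We show that this factor can be removed. For every hypothesis class, the sample complexity is determined by the local metric entropy of the class under product distributions, with no further dependence on $n$ or on the support sizes. Up to a constant rescaling of the accuracy $\eps$, our bounds are tight within a constant factor under bounded noise, and within factors $\log\frac1\eps$ and $\log^2\frac1\eps$ in the realizable and agnostic cases. The lower bounds hold even if the distribution is given to the learner. In particular, the Benedek--Itai conjecture, which is false in general, holds in a dimension-free form for the family of all product distributions. Our learner is improper, and it has to be: for classes of bounded entropy, the worst-case sample complexity of proper learning is $\Theta(n)$, and that of Empirical Risk Minimization is exponential in $n$.
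\end{abstract}

\section{Introduction}
Independence among the coordinates of the input can make a complex hypothesis class learnable from few samples. If each of $n$ independent coordinates takes $k$ values, then $O(nk/\eps^2)$ samples suffice to estimate the means of all bounded functions at once \cite{GHTZ}. The estimator is the product of the empirical marginals, and optimizing against it is called Product Empirical Risk Minimization (PERM). Lin \cite{Lin} shows that the ordinary empirical distribution, which underlies Empirical Risk Minimization (ERM), needs $\Omega(k^n/\eps^2)$ samples for the same task. Neither bound involves the hypothesis class, and \cite{Lin} closes by asking for bounds that use the class and the product structure together. We answer this question for binary classification with independent features.

\paragraph{Learning with a restricted family of distributions}
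Benedek and Itai \cite{BI} show that a class is learnable under a \emph{known} distribution if and only if it has finite metric entropy at every scale. They conjecture that, when the distribution is an \emph{unknown} member of a family, a uniform bound on the entropy over the family suffices. The conjecture is false \cite{DKRZ}, and the counterexamples in \cite{DKRZ,HKLM} are themselves particular families of product distributions.

For the family of all product distributions, the known route to learning is to estimate the distribution first. This takes $O(n^2g/\eps^2)$ samples, where $g$ is the largest VC dimension of the class on an axis-parallel line (see \cite{HMS}, which builds on \cite{CD,LM}). For fixed $n$, finiteness of $g$ is equivalent to a uniform entropy bound \cite{CM,CT}. So the conjecture holds for fixed $n$, but with an overhead of order $n^2$, and the setting of interest is that of large $n$. Better bounds are known for specific classes, e.g., \cite{HY}.

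\paragraph{Contribution of this paper}
We ask whether an overhead that grows with the dimension is necessary:
\begin{center}
\emph{Is learning on an unknown product distribution\\ any harder than learning on a known one?}
\end{center}
We show (in Section~\ref{sec:main}) that, in the minimax sense, the answer is essentially ``no,'' for every hypothesis class. The upper and lower bounds of Theorem~\ref{thm:main} involve only the entropy of the class, $\eps$ and $\delta$. The same theorem holds for Markov chains, trees, and all other decomposable graphical models.

The learner does not try to estimate the distribution. It forms the product empirical distribution of the training points \emph{together with the test point}, and covers the class with respect to that distribution. This distribution may be very far from the truth. However, it is a product distribution, so the cover is small. Moreover, conditionally on it, each data point is an exact sample from it. An inequality for permanents then shows that the data points behave almost as if they were independent, in any dimension.

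We then show (in Section~\ref{sec:proper}) that no learner that outputs a member of the class can do the same. Such learners, which include ERM and PERM, can need $\Omega(n)$ samples on a class of bounded entropy. We match this with a new bound for PERM that is linear in $n$.

\section{Classification on Product Distributions}
Let $T=T^1\times\cdots\times T^n$, where each $T^j$ is finite or countably infinite. We use discrete spaces to avoid questions of measurability; no bound depends on their sizes. Let $\cH\subseteq\{0,1\}^T$ be a hypothesis class. An example $(x,y)$ consists of a point $x=(x^1,\dots,x^n)$ drawn from a product distribution $D=D^1\times\cdots\times D^n$ and a label $y\in\{0,1\}$ whose law depends on $x$. We consider three models for the labels:
\begin{itemize}
\item \emph{realizable}: $y=f(x)$ for some $f\in\cH$;
\item \emph{bounded noise}: there is $f\in\cH$ with $\Pr[y\ne f(x)\mid x]\le\frac14$ for every $x$;
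\item \emph{agnostic}: the law of $y$ given $x$ is arbitrary.
\end{itemize}
Let $\err(h)=\Pr[h(x)\ne y]$. A learner receives $m$ i.i.d.\ examples and outputs $\hat h:T\to\{0,1\}$. It is \emph{proper} if always $\hat h\in\cH$. In each model, the \emph{sample complexity} $M(\eps,\delta)$ is the least $m$ for which some learner guarantees
\[
\Pr\Big[\err(\hat h)\le\inf_{h\in\cH}\err(h)+\eps\Big]\ge1-\delta
\]
for all product distributions $D$ and all admissible labels. We define $\Mk(\eps,\delta)$ in the same way, except that the learner is also given $D$. Clearly $\Mk\le M$.

For points $x_1,\dots,x_N\in T$, the \emph{product empirical distribution} is
\[
\Pemp(x_1,\dots,x_N)=E^1\times\cdots\times E^n,
\]
where $E^j$ is uniform on the multiset $\{x_1^j,\dots,x_N^j\}$. Throughout, $c$ and $C$ denote positive universal constants, and $\dist$ denotes Hamming distance.

\subsection{Metric entropy}
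Let $d_D(f,g)=\Pr_{x\sim D}[f(x)\ne g(x)]$. A set $P\subseteq\cH$ is \emph{$u$-separated} under $D$ if $d_D(f,g)>u$ for all distinct $f,g\in P$. The \emph{entropy} and the \emph{local entropy} of $\cH$ are
\begin{align*}
\Ent(u)&=\sup\{\ln|P| : P\text{ is $u$-separated under some product distribution}\},\\
\Loc(u)&=\sup\{\ln|P| : P\text{ is $u$-separated with diameter $\le4u$ under some product distribution}\}.
\end{align*}
Local entropy goes back to Le Cam \cite{LeCam}; see \cite{BLL} for its use in classification under a fixed distribution. Our bounds are stated in terms of
\[
\kappa(r)=\sup_{u\ge r}\frac{\Loc(u)}{u}\qquad\text{and}\qquad \kag(r)=\sup_{u\ge r}\,u\cdot\Loc(u).
\]
Note that $\kappa(r)\le\Ent(r)/r$. The following counting argument is standard.

\begin{lemma}\label{lem:count}
Measure distances by $d_D$ for a product distribution $D$.
(1) A subset of $\cH$ of diameter at most $4u$ can be partitioned into at most $e^{\Loc(u)}$ parts of diameter at most $2u$.
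(2) A ball of radius $\rho$ contains at most $e^{2\kappa(r)\rho}$ members of any $2r$-separated set.
\end{lemma}
\begin{proof}
For (1), take a maximal $u$-separated subset and assign each element to a nearest member of it. For (2), let $s\ge0$ be the least integer with $2^sr\ge\rho$. Apply (1) to the ball with $u=2^{s-1}r,\dots,2r,r$ in turn. The final parts have diameter at most $2r$, so each contains at most one member of the set. The logarithm of their number is at most $\kappa(r)\,r(2^s-1)\le2\kappa(r)\rho$.
\end{proof}

\subsection{Two known inequalities}
Our upper bounds use the permanent inequality of Carlen, Lieb and Loss. It was used in \cite{Ebe} to prove concentration for a single random permutation.

\begin{fact}[\cite{CLL}]\label{fact:CLL}
Let $\pi$ be a uniformly random permutation of $\{1,\dots,N\}$ and let $\phi_1,\dots,\phi_N$ be nonnegative functions on $\{1,\dots,N\}$. Then
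$\E\prod_{i=1}^N\phi_i(\pi(i))\le\prod_{i=1}^N\big(\frac1N\sum_{a=1}^N\phi_i(a)^2\big)^{1/2}$.
\end{fact}

Our lower bounds use Fano's inequality in the following form, where $H_b$ is the binary entropy in nats.

\begin{fact}\label{fact:fano}
Let $\sigma$ be a random parameter, $S$ the data, and $\hat h$ the output of a learner. Suppose that an event concerning $(\sigma,\hat h)$ has probability at least $p\ge\frac12$, and that for each fixed value of $\hat h$ it has probability at most $p_0$ under the prior on $\sigma$. Then $I(\sigma;S)\ge p\ln\frac1{p_0}-H_b(p)$. Moreover, $I(\sigma;S)\le\max_\sigma \mathrm{KL}(P_{S\mid\sigma}\,\|\,Q)$ for every distribution $Q$.
\end{fact}

\section{Dimension-Free Sample Complexity of Learning on Product Distributions}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cH$ be any class with $|\cH|\ge3$ on any product space, and let $0<\eps,\delta\le\frac1{10}$.
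\begin{enumerate}
\item[(a)] Under bounded noise,
\[
c\Big(\kappa(4\eps)+\frac{\ln(1/\delta)}{\eps}\Big)\le\Mk(\eps,\delta)\le M(\eps,\delta)\le C\Big(\kappa\big(\tfrac{\eps}{512}\big)+\frac{\ln(1/\delta)}{\eps}\Big).
\]
\item[(b)] In the realizable model, the same holds with $\kappa(4\eps)$ replaced by $\kappa(4\eps)/\ln\frac1\eps$.
\item[(c)] In the agnostic model,
\[
c\,\frac{\kag(4\eps)+\ln(1/\delta)}{\eps^2}\le\Mk(\eps,\delta)\le M(\eps,\delta)\le C\,\frac{\kag(\frac{\eps}{16})\ln^2(1/\eps)+\ln(1/\delta)}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

Under bounded noise the theorem gives $M(\eps,\delta)\le C\,\Mk(\eps/2048,\delta)$ for every class. The same holds in the other two models with an extra factor of $\ln\frac1\eps$ or $\ln^2\frac1\eps$. Thus, in the worst case over product distributions, knowing that the coordinates are independent is nearly as useful as knowing the distribution.

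\medskip\noindent\textbf{Remark 1.}
In the realizable model we get $M(\eps,\delta)=O\big(\frac1\eps(\Ent(\frac\eps{512})+\ln\frac1\delta)\big)$. This is the form of the bound in \cite{BI} for a known distribution. It does not contradict \cite{DKRZ}, because $\Ent$ is a supremum over \emph{all} product distributions. Since $\Ent(u)=O(\mathrm{VC}(\cH)\ln\frac2u)$ for $u\le1$ \cite{Hau}, the bound never exceeds the distribution-free one by more than a logarithmic factor. It can be smaller by a factor exponential in $n$ (see Section~\ref{sec:erm}).

\medskip\noindent\textbf{Remark 2.}
Theorem~\ref{thm:main} remains true, with the same constants, if the product distributions are replaced throughout (including in $\Loc$) by the distributions of any given decomposable graphical model. We prove this in Appendix~\ref{app:graph}.

\medskip
We first explain why the dimension disappears, by deriving a weaker, in-expectation bound for the realizable model. Suppose we are shown $x_1,\dots,x_m$ and must predict their labels one at a time. Let $E=\Pemp(x_1,\dots,x_m)$. Since $E$ is a product distribution, $\cH$ has an $r$-cover under $d_E$ of size at most $e^{\Ent(r)}$, chosen as a function of $E$. Some member $g_0$ of the cover has $d_E(g_0,f)\le r$. Conditionally on $E$, each $x_i$ has distribution exactly $E$. So $g_0$ makes at most $rm$ mistakes on the $m$ points in expectation, whatever its error under $D$ may be. The weighted majority algorithm \cite{LW}, run on the cover, then makes $O(rm+\Ent(r))$ mistakes in expectation. In a random round it errs with probability $O(r+\Ent(r)/m)$.

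\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}\label{sec:upper}
To obtain local entropy and high probability, we need the joint behavior of the points given $E$. They form a Latin hypercube sample from $E$. For large $n$, such a sample can be almost singular with respect to an i.i.d.\ sample. Nevertheless, it satisfies the same Chernoff bounds up to constants, because Fact~\ref{fact:CLL} can be applied once per coordinate without any accumulating loss.

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_N$ be i.i.d.\ from a product distribution, and let $E=\Pemp(x_1,\dots,x_N)$. For any functions $\phi_1,\dots,\phi_N:T\to[0,\infty)$, which may depend on $E$,
\[
\E\Big[\prod_{i=1}^N\phi_i(x_i)\,\Big|\,E\Big]\le\prod_{i=1}^N\big(\E_{x\sim E}\,\phi_i(x)^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write the points as the rows of an $N\times n$ array. Conditioning on $E$ fixes the multiset of entries in each column, and the columns are then ordered by independent uniform permutations. Fix the first $n-1$ columns and apply Fact~\ref{fact:CLL} to the last one. This bounds the expectation over that column by $\prod_i\phi_i'(x_i^1,\dots,x_i^{n-1})$, where $\phi_i'(z)^2=\E_{a\sim E^n}\phi_i(z,a)^2$. The second moment of $\phi'_i$ under $E^1\times\cdots\times E^{n-1}$ equals that of $\phi_i$ under $E$. The lemma follows by induction on $n$.
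\end{proof}

\paragraph{The learner}
Fix a scale $r>0$. We may assume $\kappa(r)<\infty$, since otherwise the upper bounds are trivial. For each product distribution $E$, fix an ordered, maximal $2r$-separated set $\cN(E)\subseteq\cH$ under $E$. It is finite by Lemma~\ref{lem:count}, and every hypothesis is within $d_E$-distance $2r$ of one of its members. Draw $3m$ examples. For each $N\in\{2m+1,\dots,3m\}$, define two functions:
\begin{itemize}
\item $g_N$ is the first member of $\cN(\Pemp(x_1,\dots,x_N))$ that minimizes the number of mistakes on $(x_1,y_1),\dots,(x_m,y_m)$;
\item $h_N(x)$ is obtained by computing $g_N$ with $x$ in place of $x_N$, and evaluating the result at $x$.
\end{itemize}
Then $g_N$ is symmetric in $x_{m+1},\dots,x_N$, the function $h_N$ depends only on the first $N-1$ examples, and $h_N(x_N)=g_N(x_N)$. For parts (a) and (b), the output $\hat h$ is the majority vote of $h_{2m+1},\dots,h_{3m}$.

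Treating the test point as part of the sample is the idea behind the one-inclusion algorithm \cite{HLW}. A query point is also added to a sample grid in \cite{CT}, in a higher-arity model whose bounds depend on the arity.

We now assume bounded noise with target $f$, which includes the realizable model. Let
\[
e_N=\frac1{N-m}\sum_{i=m+1}^N\one[g_N(x_i)\ne f(x_i)].
\]

\begin{lemma}\label{lem:moment}
If $m\ge64\kappa(r)$, then $\E\exp(me_N/32)\le2e^{2mr}$ for each $N\in\{2m+1,\dots,3m\}$.
\end{lemma}
\begin{proof}
Condition on $E=\Pemp(x_1,\dots,x_N)$, and let $t=N-m\ge m$. Write $d_g=d_E(g,f)$. Choose $g_0\in\cN(E)$ with $d_{g_0}\le2r$, as a function of $E$ and $f$ only. Let $\mathrm{mis}(g)$ be the number of mistakes of $g$ on the first $m$ examples. Since $\mathrm{mis}(g_N)\le\mathrm{mis}(g_0)$,
\begin{equation}\label{eq:sum}
e^{me_N/32}\le\sum_{g\in\cN(E)}3^{(\mathrm{mis}(g_0)-\mathrm{mis}(g))/2}\prod_{i=m+1}^N\psi_g(x_i),
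\qquad \psi_g(x)=\exp\Big(\frac{m}{32t}\one[g(x)\ne f(x)]\Big).
\end{equation}
Averaging over the labels replaces the power of $3$ by $\prod_{i\le m}\phi_g(x_i)$, where
\[
\phi_g(x)=\E\big[3^{(\one[g_0(x)\ne y]-\one[g(x)\ne y])/2}\,\big|\,x\big].
\]
If $g(x)=g_0(x)$, then $\phi_g(x)=1$. If $g_0(x)=f(x)\ne g(x)$, then $\phi_g(x)\le\frac34\cdot\frac1{\sqrt3}+\frac14\sqrt3=\frac{\sqrt3}2$. In the remaining case, $\phi_g(x)\le\sqrt3$. Hence $\phi_g^2\le1-\frac14\one[g\ne f]+2\cdot\one[g_0\ne f]$ pointwise, and
\[
\E_{x\sim E}\,\phi_g^2\le e^{-d_g/4+4r},\qquad
\E_{x\sim E}\,\psi_g^2=1+\big(e^{m/(16t)}-1\big)d_g\le e^{md_g/(8t)}.
\]
By Lemma~\ref{lem:key}, the term of $g$ in \eqref{eq:sum} has conditional expectation at most
\[
\big(e^{-d_g/4+4r}\big)^{m/2}\big(e^{md_g/(8t)}\big)^{t/2}=e^{2mr}e^{-md_g/16}.
\]
Finally, we apply Lemma~\ref{lem:count}(2) to the product distribution $E$ and use $2\kappa(r)\le m/32$:
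\[
\sum_{g\in\cN(E)}e^{-md_g/16}=\int_0^\infty\frac m{16}e^{-m\rho/16}\,\big|\{g\in\cN(E):d_g\le\rho\}\big|\,d\rho\le\int_0^\infty\frac m{16}e^{-m\rho/32}\,d\rho=2.\qedhere
\]
\end{proof}

It remains to pass from the errors $e_N$ to errors under $D$. We follow the method of \cite{ACSZ}, which uses one forward and one backward martingale. Let
\[
Z_N=\one[h_N(x_N)\ne f(x_N)]=\one[g_N(x_N)\ne f(x_N)].
\]
Going forward, the conditional mean of $Z_N$ given the first $N-1$ examples is $d_D(h_N,f)$. Going backward, let $\mathcal G_N$ be the $\sigma$-algebra generated by the first $m$ examples, the \emph{multiset} of examples $m+1,\dots,N$, and the examples $N+1,\dots,3m$. Then $\mathcal G_N\subseteq\mathcal G_{N-1}$, and $Z_N$ is $\mathcal G_{N-1}$-measurable. By the symmetry of $g_N$, we have $\E[Z_N\mid\mathcal G_N]=e_N$.

A Bernoulli variable $Z$ with mean $p$ satisfies $\E2^{-Z}\le e^{-p/2}$ and $\E2^Z\le e^p$. We iterate the first inequality forward and the second backward. With all sums over $2m<N\le3m$, this gives
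\[
\E\exp\Big(\tfrac12\sum d_D(h_N,f)-\ln2\sum Z_N\Big)\le1,\qquad \E\exp\Big(\ln2\sum Z_N-\sum e_N\Big)\le1.
\]
Lemma~\ref{lem:moment} and the convexity of the exponential give $\E\exp(\frac1{32}\sum e_N)\le2e^{2mr}$. Apply Markov's inequality to each of these three bounds with failure probability $\delta/3$. With probability at least $1-\delta$,
\[
\sum d_D(h_N,f)\le2\sum e_N+4\ln\tfrac3\delta\le128\,mr+68\ln\tfrac6\delta .
\]
Wherever the majority vote differs from $f$, at least half of the $h_N$ do. Therefore
\[
\err(\hat h)-\err(f)\le d_D(\hat h,f)\le256\,r+\frac{136}m\ln\frac6\delta .
\]
Since $f$ minimizes $\err$, taking $r=\eps/512$ and $m=\lceil\max\{64\kappa(r),\frac{272}\eps\ln\frac6\delta\}\rceil$ proves the upper bounds in (a) and (b). The upper bound in (c) uses the same functions $h_N$, with chaining in place of Lemma~\ref{lem:moment}. Its proof is in Appendix~\ref{app:agnostic}.

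\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{sec:lower}
These arguments are standard. Let $u\ge4\eps$. Let $P\subseteq\cH$ be a finite set with $|P|\ge2$ that is $u$-separated and has diameter at most $4u$ under a product distribution $D$. The learner is given $D$. Choose $f\in P$ uniformly, and let $y$ be $f(x)$ flipped with probability $\frac{1-\gamma}2$. Then $\err(h)-\err(f)=\gamma\,d_D(h,f)$ for every $h$.

Suppose $\gamma\ge2\eps/u$. A successful output is then within distance $u/2$ of $f$, and no function is that close to two members of $P$. So Fact~\ref{fact:fano} gives
\[
I(f;S)\ge0.9\ln|P|-H_b(0.9)\ge0.4\ln|P|.
\]
If $\gamma\le\frac12$, the KL divergence between the laws of one example under two members of $P$ is at most $4u\gamma\ln\frac{1+\gamma}{1-\gamma}\le16u\gamma^2$. Hence $m\ge\ln|P|/(40u\gamma^2)$. The choice $\gamma=\frac12$ gives the term $\kappa(4\eps)$ in (a). The choice $\gamma=2\eps/u$ gives the term $\kag(4\eps)/\eps^2$ in (c).

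For (b), take $\gamma=1$ and fix $f_0\in P$. The bit $y\oplus f_0(x)$ equals $1$ with some probability $p\le4u$. Using $H_b(p)\le\min\{\ln 2,\,p\ln\frac ep\}$ and $u\ge4\eps$, we get $I(f;S)\le mH_b(p)\le4mu\ln\frac1\eps$. This gives the term $\kappa(4\eps)/\ln\frac1\eps$.

We turn to the terms with $\delta$. Since $|\cH|\ge3$, some $f,g\in\cH$ agree at a point $a$ and disagree at a point $b$. Let each coordinate of $x$ be copied from $b$ with probability $t$ and from $a$ otherwise. As $t$ ranges over $[0,1]$, the distance $d_D(f,g)$ takes every value in $[0,1]$. For (a) and (b), take $d_D(f,g)=3\eps$ and no noise. The two targets produce the same labels with probability $(1-3\eps)^m$, so $2\delta\ge(1-3\eps)^m$. For (c), take $d_D(f,g)=\frac12$ and $\gamma=5\eps$. A successful learner distinguishes $f$ from $g$, and the KL divergence per example is at most $50\eps^2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So $2\delta\ge\frac12e^{-50m\eps^2}$. \qed

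\section{Linear Sample Complexity of Proper Learning}\label{sec:proper}
The learner of Section~\ref{sec:main} may use a different member of $\cH$ for each test point. The next two theorems determine the cost, in terms of $n$, of committing to a single member.

\begin{theorem}\label{thm:properlower}
For all integers $L\ge2000$ and $n\ge4L^{23}$, there is a class $\cH$ on $\{-1,1\}^n$ with $|\cH|\le2^n$ such that:
\begin{enumerate}
\item[(1)] $\Ent(u)\le\ln(1+2/u)$ for all $u\ge28/L$;
\item[(2)] every proper learner needs at least $cn/L^{46}$ examples, even in the realizable model with $\eps=\frac14$ and $\delta=\frac12$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:properupper}
Let $\cH$ be any class and $V=8\,\Ent(\frac1{16})+1$. If $E$ is the product empirical distribution of $m$ samples from a product distribution $D$, then
\begin{equation}\label{eq:perm}
\E\sup_{h\in\cH}\big|\E_{x\sim E}h(x)-\E_{x\sim D}h(x)\big|\le C\sqrt{\frac{nV}m}.
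\end{equation}
Moreover, for $\eps\le\frac14$ and $\delta=\frac1{10}$, there is a proper agnostic learner that uses $O\big(\frac n{\eps^2}(\Ent(\frac\eps4)+1)\big)$ examples.
\end{theorem}

Fix $\eps$ and take $L=\lceil28\cdot512/\eps\rceil$. By Theorem~\ref{thm:main}, the class of Theorem~\ref{thm:properlower} is learnable in the realizable model from $O(\frac1\eps\ln\frac1{\eps\delta})$ examples, whatever $n$ is. A proper learner needs $\Omega_\eps(n)$ examples.

\medskip\noindent\textbf{Remark 3.}
A single sequence of classes can serve for all accuracies. Fix $0<\alpha<\frac1{46}$, and take $L=\lfloor n^\alpha\rfloor$ with $n$ large. For $u<28/L$ we have $\Ent(u)\le n\le(56/u)^{1/\alpha}$. So these classes have sample complexity polynomial in $1/\eps$ and independent of $n$, while proper learners need $\Omega(n^{1-46\alpha})$ examples. We have not optimized the exponents of $L$.

\medskip\noindent\textbf{Remark 4.}
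Bound \eqref{eq:perm} also applies to the unsupervised problems of \cite{GHTZ,Lin} with $\{0,1\}$-valued losses. There it gives the hypothesis-dependent bound $O(nV/\eps^2)$ for PERM. This improves on the bound $O(n^2g/\eps^2)$ from the introduction whenever $V\ll ng$.

\subsection{Proof of Theorem~\ref{thm:properlower}}
Each hypothesis will test whether $x$ is slightly biased toward a hidden vector $\sigma$. A plain threshold test has large entropy, because a product distribution can concentrate near the threshold. We avoid this in two ways. First, the threshold varies with the number of ones in $x$, so it is random whenever the distribution is spread out. Second, the test statistic is constant on cells that are separated by thick walls, so it is essentially deterministic whenever the distribution is not spread out.

\paragraph{The construction}
Set
\[
B=L^3,\quad \ell=\lfloor n/B\rfloor\ge4L^{20},\quad w=4L^4,\quad\gamma=L^{-8},\quad R=\lfloor(\tfrac12-\gamma)\ell\rfloor,\quad\rho=\frac{L^{10}}{\sqrt\ell},\quad\theta=\rho\gamma\ell=L^2\sqrt\ell .
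\]
We use $B$ blocks of $\ell$ coordinates and write $x=(x^{(1)},\dots,x^{(B)})$. The remaining coordinates are ignored by all hypotheses and are constant under the hard distributions.

We partition $\{-1,1\}^\ell$ by random ball carving, a standard device from metric embeddings (e.g., \cite{CCGGP}). Draw an infinite i.i.d.\ sequence of uniform centers in $\{-1,1\}^\ell$. Let $\zeta(z)$ be the first center within distance $R$ of $z$. Call $z$ \emph{interior} if $\dist(z,\zeta(z))\le R-w$. Then
\begin{equation}\label{eq:wall}
z,z'\text{ interior and }\dist(z,z')\le w\quad\Longrightarrow\quad\zeta(z)=\zeta(z'),
\end{equation}
because each of the two centers is within distance $R$ of both points.

Let $A$ be the set of $x$ all of whose blocks are interior. Let $W(x)$ be the number of coordinates equal to $1$ in the $B$ blocks, and let $U(x)=(W(x)\bmod L)/L$. For $\sigma\in\{-1,1\}^{B\ell}$, define
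\[
p_\sigma(x)=\frac1B\sum_{b=1}^B\one\big[\langle\sigma^{(b)},\zeta(x^{(b)})\rangle\ge\theta\big],
\qquad h_\sigma(x)=\one\big[x\in A\text{ and }U(x)<p_\sigma(x)\big].
\]
The class $\cH$ will consist of some of the functions $h_\sigma$.

\paragraph{Proof of (1)}
Fix the centers and an arbitrary product distribution $D$. We claim that each $h_\sigma$ is within $d_D$-distance $7/L$ of a function $f_\tau(x)=\one[x\in A\text{ and }U(x)<\tau]$. We may assume $D(A)>0$. Let $q_j=\Pr[x^j=1]$, so that $\Var(W)=\sum_jq_j(1-q_j)$.

Suppose first that $\Var(W)\ge L^3$. For $a=1,\dots,L-1$ we have $\sin(\pi a/L)\ge2/L$, so
\[
\big|\E e^{2\pi iaW/L}\big|=\prod_j\big(1-4q_j(1-q_j)\sin^2(\pi a/L)\big)^{1/2}\le e^{-8\Var(W)/L^2}\le\frac1L.
\]
By Fourier inversion, each value of $U$ has probability at most $2/L$. Conditionally on $A$, the blocks are still independent, so $\Var(p_\sigma\mid A)\le\frac1{4B}$. Let $\tau=\E[p_\sigma\mid A]$. If $h_\sigma(x)\ne f_\tau(x)$, then $x\in A$, and either $|p_\sigma(x)-\tau|>\frac1L$ or $|U(x)-\tau|\le\frac1L$. The first case has probability at most $1/L$ by Chebyshev's inequality. The second involves at most three values of $U$, so it has probability at most $6/L$.

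Suppose next that $\Var(W)<L^3$, and let $x^*$ be the coordinatewise mode of $D$ on the $B$ blocks. Then $\E\,\dist(x,x^*)=\sum_j\min\{q_j,1-q_j\}<2L^3$. So the Hamming ball of radius $w/2=2L^4$ around $x^*$ has probability at least $1-1/L$. By \eqref{eq:wall}, $p_\sigma$ equals a constant $\tau$ on the intersection of this ball with $A$. Hence $d_D(h_\sigma,f_\tau)\le1/L$. This proves the claim.

For $u\ge28/L$, a $u$-separated set of hypotheses thus yields a $\frac u2$-separated set of functions $f_\tau$ of the same size. The functions $f_\tau$ are pointwise increasing in $\tau$, so such a set has at most $1+2/u$ members.

\paragraph{Choice of the centers}
Let $D_0$ be the uniform distribution, and let $D_\sigma$ be the product distribution with $\E x^j=\rho\sigma^j$. Call $\sigma$ \emph{good} if $\E_{D_\sigma}h_\sigma\ge\frac34$ and $\E_{D_0}h_\sigma\le\frac1{16}$. We show that the centers can be chosen so that at least half of all $\sigma$ are good.

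Fix $\sigma$ and a block $z=x^{(b)}$, with both $x$ and the centers random. Given $z$, the center $\zeta(z)$ is uniform in the ball of radius $R$ around $z$. So $\zeta(z)^j=z^j\xi^j$, where $\xi$ is independent of $z$ and is uniform among the sign vectors with at most $R$ negative entries. Let $J$ be the number of negative entries of $\xi$.

Let $s=\lfloor\frac1{16\gamma}\rfloor$. For $R-s<i\le R$ we have $i\ge(\frac12-2\gamma)\ell+1$, and hence
\[
\binom\ell{i-1}\Big/\binom\ell i=\frac i{\ell-i+1}\ge\frac{1-4\gamma}{1+4\gamma}\ge1-8\gamma .
\]
So each of the $s+1$ largest values of $J$ is at least half as likely as $R$. This gives $\Pr[J=R]\le\frac2{s+1}\le32\gamma$. Since $R$ is the most likely value of $J$,
\[
\Pr[z\text{ is not interior}]\le32\gamma w=128L^{-4}.
\]
Given $\xi$, the inner product $\langle\sigma^{(b)},\zeta(z)\rangle$ is a sum of $\ell$ independent signs. Its mean is $0$ under $D_0$, and is $\rho(\ell-2J)\ge2\theta$ under $D_\sigma$. By Chebyshev's inequality, it is at least $\theta$ under $D_0$ with probability at most $\ell/\theta^2=L^{-4}$. Likewise, it is below $\theta$ under $D_\sigma$ with probability at most $L^{-4}$.

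Since $0\le U<1$, we have $h_\sigma(x)=1$ when $x\in A$ and $p_\sigma(x)=1$, and $h_\sigma(x)=0$ when $p_\sigma(x)=0$. A union bound over the blocks shows that, on average over the centers, $1-\E_{D_\sigma}h_\sigma\le129/L$ and $\E_{D_0}h_\sigma\le1/L$. By Markov's inequality, $\sigma$ fails to be good with probability at most $532/L<\frac12$. We fix centers for which at least half of all $\sigma$ are good, and let $\cH=\{h_\sigma:\sigma\text{ is good}\}$.

\paragraph{Proof of (2)}
Choose a good $\sigma$ uniformly, draw the points from $D_\sigma$, and label them by $h_\sigma$. An output $h$ with error at most $\frac14$ has $\E_{D_\sigma}h\ge\frac12$. We show that a fixed $h\in\cH$ satisfies this for very few $\sigma$.

Bonami's hypercontractive inequality \cite[Chapter 9]{OD} states that, for uniform $\sigma$ and $q=1+\rho^{-2}$,
\[
\big(\E_\sigma|\E_{D_\sigma}h|^q\big)^{1/q}\le\big(\E_{D_0}h^2\big)^{1/2}.
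\]
For $h\in\cH$ the right side is at most $\frac14$. So $\E_{D_\sigma}h\ge\frac12$ holds for at most a $2^{-q}$ fraction of all $\sigma$, and hence for at most a $2^{-1/\rho^2}$ fraction of the good ones. Since $\rho^{-2}\ge4$, Fact~\ref{fact:fano} with $p=\frac12$ gives
\[
I(\sigma;S)\ge\Big(\frac1{2\rho^2}-1\Big)\ln2\ge\frac{\ln2}4\cdot\frac\ell{L^{20}} .
\]
On the other hand, the KL divergence of one example from a uniform point with a uniform label is at most $B\ell\rho^2+\ln2\le2L^{23}$. So $I(\sigma;S)\le2mL^{23}$, and $m=\Omega(\ell/L^{43})=\Omega(n/L^{46})$. \qed

\subsection{Proof of Theorem~\ref{thm:properupper}}
We first show that $\cH$ has VC dimension at most $V$ on every Hamming ball of radius one. Suppose that $\cH$ shatters $d$ points $z_1,\dots,z_d$, each of which differs from a point $x$ in exactly one coordinate. Define a product distribution as follows. Its $j$-th component puts mass $\frac1{2d}$ on $z_a^j$ for each $a$ with $z_a^j\ne x^j$, and puts the remaining mass on $x^j$. Then each $z_a$ has probability at least $\frac1{4d}$. By the Gilbert--Varshamov bound, there are at least $e^{d/8}$ labelings of the $z_a$ that pairwise differ in more than $d/4$ places. Hypotheses that realize them are $\frac1{16}$-separated, so $d\le8\,\Ent(\frac1{16})$. The center $x$ adds at most one to the VC dimension.

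Let $s_1,\dots,s_m$ be the samples. The hybrid argument of \cite{CD} replaces $D^j$ by $E^j$ one coordinate at a time. We move all coordinates together, along $D_t=\prod_j\big((1-t)D^j+tE^j\big)$. Write $x^{j\to a}$ for $x$ with its $j$-th coordinate replaced by $a$. Then
\[
\frac d{dt}\E_{D_t}h=\frac1m\,\E_{x\sim D_t}\,G_h(x),\qquad
G_h(x)=\sum_{j=1}^n\sum_{i=1}^m\Big(h(x^{j\to s_i^j})-\E_{a\sim D^j}h(x^{j\to a})\Big).
\]
So it suffices to bound $\frac1m\E\sup_h|G_h(x)|$ for each $t$, where the expectation is over the samples and $x\sim D_t$.

Generate each $x^j$ by copying a uniformly chosen $s_i^j$ with probability $t$, and by a fresh draw from $D^j$ otherwise. Condition on $x$ and on which entries were copied. The copied entries contribute at most $n$ to $|G_h(x)|$. The other entries remain independent with their original laws. They give a centered sum over at most $nm$ independent points, all in the ball of radius one around $x$.

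For $N$ points on which a class has VC dimension at most $V$, the expected supremum of the Rademacher sum is at most $C\sqrt{VN}$ \cite[Section 8.3]{Ver}. By symmetrization, the left side of \eqref{eq:perm} is therefore at most $\frac nm+C\sqrt{nV/m}$. It is also at most $1$, so \eqref{eq:perm} follows.

For the learner, apply the same argument to the class $\{f\oplus g:f,g\in\cH\}$. By Sauer's lemma, this class has VC dimension $O(V)$ on each ball of radius one. So with $O(nV/\eps^2)$ points, $|d_E-d_D|\le\frac\eps4$ holds for all pairs of hypotheses with probability at least $0.95$. In that event, a maximal $\frac\eps4$-separated set under $E$ is an $\frac\eps2$-cover under $D$, and it has at most $e^{\Ent(\eps/4)}$ members. Output the member with the fewest mistakes on $O((\Ent(\frac\eps4)+1)/\eps^2)$ fresh examples. By Hoeffding's inequality, with probability at least $0.95$ its error is within $\frac\eps2$ of the best error in the cover. Since $\Ent(\frac1{16})\le\Ent(\frac\eps4)$, the total number of examples is as claimed. \qed

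\subsection{Exponential sample complexity of ERM}\label{sec:erm}
The exponential lower bound of \cite{Lin} concerns the class of all functions. ERM can remain exponentially costly when the entropy is bounded. The following example is a high-dimensional relative of the permutation graphs in \cite{HMS}. Its proof is in Appendix~\ref{app:erm}.

\begin{proposition}\label{prop:erm}
Let $\cH$ consist of the constant function $1$ and the indicators of all sets $K\subseteq\{-1,1\}^n$ whose pairwise Hamming distances exceed $n/4$. Then $\Ent(u)\le\ln(2+4/u)$ for all $u\ge24n^{-1/4}$. Yet, for large $n$, there is a bounded-noise instance on which every ERM with $10\le m\le e^{n/20}$ examples has excess error at least $\frac14$ with probability at least $0.9$.
\end{proposition}

This class shatters each set $K$, so its VC dimension is $2^{\Omega(n)}$. For $\eps\ge Cn^{-1/4}$, Theorem~\ref{thm:main} learns it under bounded noise from $O(\frac1\eps\ln\frac1{\eps\delta})$ examples.

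\section{Conclusion and Future Directions}
For classification with independent features, metric entropy under product distributions plays the role that the VC dimension plays in the distribution-free theory. How much of this benefit is realized depends on the algorithm. At a fixed accuracy and for classes of bounded entropy, the worst-case sample complexity is exponential in $n$ for ERM on the Boolean cube, linear in $n$ for the best proper learner, and independent of $n$ for an improper learner.

Three questions remain. First, we do not know whether the logarithmic factors between $M$ and $\Mk$ are necessary in the realizable and agnostic models. Second, our learner computes new covers for every test point, and we make no claim about its running time. It would be useful to know when it can be made efficient. Third, our argument extends to decomposable models, but it does not cover general Bayesian networks or mixtures of product distributions. Whether entropy gives dimension-free bounds for those families is not settled here.

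\appendix
\section*{Appendix}

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}(c)}\label{app:agnostic}
Choose an integer $J$ with $r=2^{-J-1}\in(\frac\eps{16},\frac\eps8]$. Let $K=\kag(r)$ and $\Delta=\frac\eps{20}$. The pair of hypotheses at distance $\frac12$ from Section~\ref{sec:lower} shows that $K\ge\frac14\ln2$. Let $a=\ln\frac{16m}\delta$, and suppose that
\begin{equation}\label{eq:m}
m\ge C_0(KJ^2+a)/\eps^2
\end{equation}
for a large constant $C_0$. This holds for some $m=O\big((K\ln^2\frac1\eps+\ln\frac1\delta)/\eps^2\big)$. The learner builds $h_{2m+1},\dots,h_{3m}$ as in Section~\ref{sec:upper}, and outputs the one with the fewest mistakes on $m$ fresh examples. Fix $f\in\cH$ with $\err(f)\le\inf_{\cH}\err+\frac\eps4$.

\paragraph{A Bernstein inequality}
Fix $N$ and condition on $E=\Pemp(x_1,\dots,x_N)$. Let $Q$ be the law of $(x,y)$ when $x\sim E$ and $y$ has its true conditional law given $x$. Let $I$ be $\{1,\dots,m\}$ or $\{m+1,\dots,N\}$, so that $|I|\ge m$. Let $\xi(x,y)\in[-1,1]$ be a function determined by $E$, with $\E_Q\xi=\mu$ and $\E_Q\xi^2\le v$.

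Apply Lemma~\ref{lem:key} with $\phi_i(x)=\E[e^{\lambda\xi(x,y)}\mid x]$ for $i\in I$ and $\phi_i=1$ otherwise. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give, for $|\lambda|\le\frac12$,
\[
\E\Big[e^{\lambda\sum_{i\in I}(\xi(x_i,y_i)-\mu)}\,\Big|\,E\Big]\le e^{-\lambda\mu|I|}\big(1+2\lambda\mu+4\lambda^2v\big)^{|I|/2}\le e^{2\lambda^2v|I|}.
\]
For $b>0$, take $|\lambda|=\min\{\frac12,\sqrt{b/(2v|I|)}\}$. Then, with conditional probability at least $1-2e^{-b}$,
\begin{equation}\label{eq:bern}
\Big|\frac1{|I|}\sum_{i\in I}\xi(x_i,y_i)-\mu\Big|\le3\sqrt{\frac{vb}m}+\frac{4b}m .
\end{equation}

\paragraph{Chaining}
By Lemma~\ref{lem:count}(1), there are nested partitions $\mathcal P_0=\{\cN(E)\},\mathcal P_1,\dots,\mathcal P_J$ of $\cN(E)$ such that the parts of $\mathcal P_j$ have $d_E$-diameter at most $2^{-j}$ and
\[
\ln|\mathcal P_j|\le\sum_{i=0}^{j-1}\Loc(2^{-i-2})\le4K2^j .
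\]
The parts of $\mathcal P_J$ are singletons, since $2^{-J}=2r$. Choose a representative in each part, and let $\pi_jg$ be the representative of the part of $\mathcal P_j$ that contains $g$.

The loss $\one[g(x)\ne y]$ of $g\in\cN(E)$ is the loss of $\pi_0g$ plus the sum, over $1\le j\le J$, of the differences between the losses of $\pi_jg$ and $\pi_{j-1}g$. At level $j$ at most $|\mathcal P_j|$ functions occur, and each has second moment at most $2^{1-j}$ under $Q$. Apply \eqref{eq:bern} to all of them with $b=4K2^j+j+a$, for both choices of $I$. Except with probability $8e^{-a}$, the average loss on $I$ of every $g\in\cN(E)$ differs from its error $\err_Q(g)$ under $Q$ by at most
\[
C\Big(J\sqrt{\frac Km}+\sqrt{\frac am}+\frac{K2^J+J^2+Ja}m\Big)\le\Delta .
\]
The last step uses \eqref{eq:m} and $2^J\le8/\eps$.

Except with a further probability $4e^{-a}$, the average loss of $f$ on the first $m$ examples is within $\Delta$ of both $\err_Q(f)$, by \eqref{eq:bern}, and $\err(f)$, by Hoeffding's inequality. Let $g_0\in\cN(E)$ satisfy $d_E(g_0,f)\le2r$. Let $e'_N$ be the average loss of $g_N$ on the examples $m+1,\dots,N$. Then, with probability at least $1-12e^{-a}$,
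\[
e'_N\le\err_Q(g_N)+\Delta\le\err_Q(g_0)+3\Delta\le\err_Q(f)+2r+3\Delta\le\err(f)+2r+5\Delta .
\]

\paragraph{From the sample to the distribution}
We use the two martingales of Section~\ref{sec:upper} in additive form, as in \cite{DKY}. Let $Z'_N=\one[h_N(x_N)\ne y_N]$. Its forward conditional mean is $\err(h_N)$, and its backward conditional mean is $e'_N$. Apply Azuma's inequality in each direction. Except with probability $2e^{-a}$,
\[
\frac1m\sum_N\err(h_N)\le\frac1m\sum_Ne'_N+2\Delta .
\]
By Hoeffding's inequality, the final selection loses at most $2\Delta$, except with probability $2me^{-a}$. The total failure probability is at most $(14m+2)e^{-a}\le\delta$. The excess error is at most $\frac\eps4+2r+9\Delta<\eps$. \qed

\section{Proof of Remark 2}\label{app:graph}
After reordering the coordinates, a decomposable model \cite{Lau} is given by sets $\mathrm{pa}(j)\subseteq\{1,\dots,j-1\}$ such that each nonempty $\mathrm{pa}(j)$ is contained in $\mathrm{pa}(j')\cup\{j'\}$ for some $j'<j$. The model consists of all distributions
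\[
D(x)=\prod_{j=1}^nD^j\big(x^j\mid x^{\mathrm{pa}(j)}\big).
\]
Given $N$ points, let $\Sigma$ record the multiset $\{(x_i^{\mathrm{pa}(j)},x_i^j)\}_{i\le N}$ for every $j$. Let $E$ be the member of the model whose conditional distributions are the empirical ones, with a fixed default at unobserved parent values. Then $E$ is a function of $\Sigma$, and is symmetric in the points. We show that Lemma~\ref{lem:key} holds for this $E$, conditionally on $\Sigma$.

The probability of an $N\times n$ array depends only on $\Sigma$. So, given $\Sigma$, the array is uniform among those consistent with $\Sigma$. Build such an array column by column. To fill in column $j$, group the rows by their values on $\mathrm{pa}(j)$. The sizes of the groups are determined by the multiset recorded for $j'$, and $\Sigma$ prescribes the multiset of entries that each group receives. So the number of ways to fill in column $j$ does not depend on the earlier choices. It follows that the uniform array is generated by ordering each of these multisets uniformly and independently.

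Apply Fact~\ref{fact:CLL} within each group of the last column. This replaces $\phi_i$ by the function $\phi'_i$ with
\[
\phi_i'(z)^2=\E_{a\sim E^n(\cdot\mid z^{\mathrm{pa}(n)})}\,\phi_i(z,a)^2 ,
\]
and induction on the number of columns gives Lemma~\ref{lem:key}.

The upper bounds in Theorem~\ref{thm:main} use only this lemma, the symmetry of $E$, and the fact that $E$ belongs to the family over which $\Loc$ is defined. The lower bounds are unchanged, since the model contains all product distributions. \qed

\section{Proof of Proposition~\ref{prop:erm}}\label{app:erm}
Fix a product distribution $D$ and a set $K$ as in the statement. Let $x,x''\sim D$ be independent, let $v=\E\,\dist(x,x'')\le n/2$, and let $t=n^{-1/4}$. We claim that $\one_K$ is within distance $6t$ of the indicator of a set with at most one point.

Suppose that $v\le\sqrt n$, and let $p$ be the largest mass of a point of $K$. By Markov's inequality,
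\[
(D(K)-p)^2\le D(K)^2-pD(K)\le\Pr[x,x''\in K,\ x\ne x'']\le4v/n\le4t^2 .
\]
So $D(K)-p\le2t$.

Suppose that $v>\sqrt n$. Form $x'$ from $x$ by replacing each coordinate with that of $x''$, independently with probability $t$. Then $\Pr[x'=x]\le e^{-tv}\le t$ and $\Pr[\dist(x,x')>n/8]\le4t$. If neither event occurs and $x\in K$, then $x$ differs from $x'$ and is the unique point of $K$ within distance $n/8$ of $x'$. The pair $(x,x')$ is exchangeable, so given $x'$, the point $x$ equals any specified point other than $x'$ with probability at most $t$. Hence $D(K)\le6t$, and the claim follows.

For $u\ge24t$, the two constant functions and the indicators of points of mass greater than $u/4$ thus form a $\frac u2$-cover of $\cH$. So a $u$-separated set has at most $2+4/u$ members.

For the lower bound, let $D$ be uniform, let the target be the constant $1$, and flip each label with probability $\frac14$. By Hoeffding's inequality, all pairwise distances in the sample exceed $n/4$, except with probability $m^2e^{-n/8}\le e^{-n/40}$. Some label is $0$, except with probability $(3/4)^m<0.06$. When both events hold, the indicator of the positively labeled points belongs to $\cH$ and makes no mistakes, while the constant $1$ makes a mistake. So every ERM outputs some $\one_K$. Since $K$ contains no two adjacent points, $D(K)\le\frac12$. The excess error is $\frac12(1-D(K))\ge\frac14$. \qed

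\end{document}
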